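# Positive and Concave Quadrature for Nested Integrals in Maximum Likelihood and GMM Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse tensor product quadrature can double the convergence order for the nested integrals in Maximum Likelihood and GMM estimation, but it uses negative weights. We determine how much of this gain survives if the weights must be positive, or if the approximate objective must merely remain concave. For integrands of mixed smoothness $r_1$ in the $d_1$ outer variables and $r_2$ in the inner variables, both requirements have the same price. If $r_1<2r_2$, the minimal number of nodes for accuracy $\varepsilon$ has the exact order
$$\varepsilon^{-1/r_1-1/(2r_2+1)}\,|\log\varepsilon|^{(d_1-1)/(2r_1)},$$
which lies strictly between the costs of the sparse and the full tensor product. If $r_1\ge2r_2$, a positive rule is as cheap as an optimal rule for the inner integral alone.

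## 1. Introduction

In econometric models with latent variables, the objective functions of Maximum Likelihood (ML) and Generalized Method of Moments (GMM) estimators contain two integrals. The inner one removes an unobserved variable $u$, and the outer one averages over the observable variable $z$. For a fixed parameter, this leads to

$$\mathcal I(\varphi)=\int_{\Omega_1}F\Big(z,\int_{\Omega_2}\varphi(z,u)\,du\Big)dz, \tag{1.1}$$

with the linking function $F=\log$ in the ML case.

The classical approximation applies one inner rule at every outer node; see Griebel, Heiss, Oettershagen and Weiser [8]. For rules of orders $r_1$ and $r_2$, this full tensor product (FTP) needs about $\varepsilon^{-1/r_1-1/r_2}$ nodes. Gilch, Griebel and Oettershagen [6] reduced the cost to about $\varepsilon^{-1/\min\{r_1,r_2\}}$ by a sparse tensor product (STP), a relative of multilevel Monte Carlo [7]. Kaarnioja and Schillings [11] carried this approach over to Bayesian design, and Bartuska et al. [3] developed a multilevel randomized QMC estimator.

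All these accelerations subtract one approximation from another. The result is in general no longer the log-likelihood of a finite mixture, and it need not be monotone or concave in $\varphi$. For ordinary integrals the negative weights of sparse grids are avoidable, since Frolov's positive rule [5] is optimal. Are they also avoidable for (1.1)?

Earlier work gives partial indications. Independent inner randomizations produce a bias of the order of the squared inner error. This is classical for simulated likelihoods [9] and underlies the double-loop randomized QMC estimator of [2]. These results concern the mean error for a fixed integrand, not the worst-case error of one rule. Rainforth et al. [17] observed that Jensen's inequality forces a bias on plug-in estimators. For positive deterministic rules, we know of no upper bound better than that of the FTP, and of no lower bound beyond that for ordinary integration.

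In this paper we settle the question for smooth, strictly concave links. Let

$$n_i(\varepsilon):=\varepsilon^{-1/r_i}|\log\varepsilon|^{(d_i-1)/(2r_i)}$$

be the order of the optimal deterministic cost of integration on $\Omega_i$. We prove that the optimal cost of positive nested quadrature is

$$N^+(\varepsilon)\asymp n_1(\varepsilon)\,\varepsilon^{-1/(2r_2+1)}+n_2(\varepsilon). \tag{1.2}$$

The lower bound holds for every concave objective that is a sum over outer nodes, however its summands are computed. The factor $\varepsilon^{-1/(2r_2+1)}$ is the *randomized* cost of the inner integral at accuracy $\sqrt\varepsilon$ [19]. It appears in a deterministic problem because a smooth integrand cannot adapt to many different inner rules at once.

We proceed as follows. Section 2 fixes the notation, Section 3 proves the lower bound, and Section 4 constructs optimal positive rules. Section 5 returns to estimation and treats shared evaluations and random nodes. Section 6 concludes.

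## 2. Setup

Let $\Omega_i=[0,1]^{d_i}$, let $r_1,r_2\ge1$ be integers, and put $H_i=H^{r_i}_{\rm mix}(\Omega_i)$ and $H=H_1\otimes H_2$. The link $F$ is smooth on $\Omega_1\times(0,\infty)$, which covers $\log t$ and the link $1/t$ of GMM estimation. We measure the worst-case error over

$$\mathcal B=\{\varphi\in H:\ \|\varphi-1\|_H\le1,\ \|\varphi-1\|_\infty\le1/2\}.$$

Throughout, $\varepsilon$ is small and $\ell=|\log\varepsilon|$. Constants may depend on $r_i$, $d_i$ and $F$. We write $A\lessapprox B$ for $A\le C\ell^CB$. The symbols $s_j$ denote independent uniform signs.

**Definition 2.1.** (Nested, concave and positive rules)
A *nested rule* with $N=\sum_im_i$ nodes is a map

$$Q(\varphi)=\sum_i\Phi_i\big(\varphi(z_i,u_{i1}),\dots,\varphi(z_i,u_{im_i})\big)$$

with distinct outer nodes $z_i$ and arbitrary functions $\Phi_i$. It is *concave* if $Q$ is concave on $\mathcal B$. It is *positive* if

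$$Q(\varphi)=\sum_iw_iF\Big(z_i,\sum_jv_{ij}\varphi(z_i,u_{ij})\Big)$$

with probability vectors $(w_i)_i$ and $(v_{ij})_j$. The least numbers of nodes for error $\varepsilon$ are denoted by $N^{\rm cc}(\varepsilon)$ and $N^+(\varepsilon)$.

FTP and STP rules are nested rules, as are bias corrections computed separately at each outer node. If $F$ is concave in $t$, then $N^{\rm cc}\le N^+$.

**Lemma 2.2.** (Composition)
*Let $f_1,\dots,f_n$ be bounded in $H$, with joint values in a fixed compact set near which $G$ is smooth. Then $G(f_1,\dots,f_n)$ is bounded in $H$.*

*Proof.* Each term of the chain rule is a bounded function times a product of derivatives of the $f_j$. In each coordinate, at most one factor is differentiated to the maximal order. By the one-dimensional Sobolev embedding, each factor is dominated by an $L^2$ function of those coordinates in which its order is maximal. These sets of coordinates are disjoint, so Fubini's theorem gives the claim. ∎

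## 3. Concave Nested Quadrature

In this section we assume $F_{tt}<0$. Let $Q$ be a concave nested rule with error at most $\varepsilon$. Fix $a>0$ such that $\mathcal B$ contains the open $H$-ball of radius $6a$ about $1$.

Inside this ball, the values above $z_i$ can be varied locally without changing the other values. Hence each $\Phi_i$ is locally concave, and therefore concave, on the convex set of its arguments arising from the ball. In particular, $f_i(t):=\Phi_i(1+t,\dots,1+t)$ is concave for $|t|<6a$. Using right derivatives, we define the *curvature* at $z_i$ by

$$\gamma_i:=f_i'(-3a)-f_i'(3a)\ge0 .$$

Outer nodes with few inner nodes carry little curvature. To show this, we combine Jensen's inequality with Bakhvalov's random bumps [1].

**Lemma 3.1.** (Curvature of small inner rules)
*For every $m\in\mathbb N$ we have $\sum_{i:\,m_i\le m}\gamma_i\lesssim\varepsilon m^{2r_2+1}$.*

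*Proof.* Fix a nonzero $b\in C_c^\infty(0,1)$ with $b\geq0$. For $j=1,\dots,2m$ put $b_j(u)=c\,m^{-r_2}b(2mu_1-j+1)$, and let

$$\beta=\int b_j\asymp m^{-r_2-1},\qquad \psi=\sum_{j=1}^{2m}s_j(b_j-\beta). \tag{3.1}$$

For small $c$ we have $\|\psi\|_{H_2}\le a$ and $m\beta\le a$. Since $\psi$ has integral zero, $\mathcal I(1+t+\psi)=\mathcal I(1+t)$. Therefore

$$Q(1+t)-\mathbb E\,Q(1+t+\psi)\le2\varepsilon\qquad(|t|\le4a). \tag{3.2}$$

By Jensen's inequality, every outer node contributes a nonnegative amount to the left side.

If $m_i\le m$, there is a set $A$ of $m$ indices whose bumps vanish at all $u_{ij}$. Given the signs in $A$, every value $\psi(u_{ij})$ has the same conditional mean $S=-\beta\sum_{j\in A}s_j$. The contribution of $z_i$ is thus at least

$$f_i(t)-\mathbb Ef_i(t+S)=\tfrac12\,\mathbb E\int(|S|-|x-t|)_+\,(-f_i'')(dx).$$

Its integral over $|t|\le4a$ is at least $\frac12\gamma_i\mathbb ES^2=\frac12\gamma_im\beta^2$. Integrating (3.2) completes the proof. ∎

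Curvature is nevertheless needed throughout $\Omega_1$. For continuous $h:\Omega_1\to[0,a]$ and a functional $G$, put

$$\Delta_hG:=\Big(\int_{-a}^0-\int_0^a\Big)\big[G(1+t+h)-G(1+t)\big]\,dt .$$

For a concave function $f$ and a number $h\in[0,a]$, the corresponding expression equals

$$\int_{-a}^0\int_0^h\big[f'(t+y)-f'(t+y+a)\big]\,dy\,dt.$$

Applying this to $F(z,1+\cdot)$ and to the $f_i$ gives

$$\Delta_h\mathcal I\gtrsim\int h,\qquad \Delta_hQ\le a\sum_i\gamma_ih(z_i). \tag{3.3}$$

For $h$ we use a standard fooling function; see Dũng and Ullrich [4].

**Lemma 3.2.** (Fooling function)
*For any $n\ge2$ points in $[0,1]^d$ there is an $h$ vanishing at these points, with $0\le h\le a$, $\|h\|_{H^r_{\rm mix}}\le a$ and*
$$\|h\|_\infty\asymp\int h\asymp n^{-r}(\log n)^{(d-1)/2}.$$

*Proof.* Let $2n\le2^L<4n$. For $\mathbf l\in\mathbb N_0^d$ with $|\mathbf l|_1=L$, consider the dyadic boxes with side lengths $2^{-l_j}$. At least half of them contain none of the points in their interior. Let $h_{\mathbf l}$ be the sum of the rescaled tensor bumps $b^{\otimes d}$ on these boxes.

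Since $b^{(r)}$ is Lipschitz and has mean zero, the highest mixed derivatives of $h_{\mathbf l}$ and $h_{\mathbf l'}$ have inner product $O(2^{2rL-|\mathbf l-\mathbf l'|_1})$. Poincaré's inequality controls the lower derivatives. Hence $h=c\,2^{-rL}L^{-(d-1)/2}\sum_{\mathbf l}h_{\mathbf l}$ has the required properties. ∎

**Theorem 3.3.** (Lower bound for concave rules)
*If $F_{tt}<0$, then $N^{\rm cc}(\varepsilon)\gtrsim n_1(\varepsilon)\,\varepsilon^{-1/(2r_2+1)}+n_2(\varepsilon)$.*

*Proof.* Let $m=\lfloor(c_0/\varepsilon)^{1/(2r_2+1)}\rfloor$ and $n=\max\{2,\#\{i:m_i>m\}\}$. Take $h$ from Lemma 3.2, vanishing at the $z_i$ with $m_i>m$, and put $\eta=\int h$.

We have $|\Delta_h(\mathcal I-Q)|\le4a\varepsilon$, so (3.3) and Lemma 3.1 give $\eta\lesssim c_0\eta+\varepsilon$. For small $c_0$ this implies $\eta\lesssim\varepsilon$. Thus $n\gtrsim n_1(\varepsilon)$ and $N\ge nm$.

For the second term, apply Lemma 3.2 on $\Omega_2$ to all inner nodes. Then $Q(1+t+h)=Q(1+t)$. The derivative of $t\mapsto\mathcal I(1+t)$ is strictly decreasing, so it is bounded away from zero on $[-2a,-a]$ or on $[a,2a]$. Taking $t=-2a$ or $t=a$ yields $\int h\lesssim\varepsilon$, that is, $N\gtrsim n_2(\varepsilon)$. ∎

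## 4. Positive Nested Quadrature

Now $F$ is any smooth link. We construct a main rule that is accurate up to a small bounded density. A second positive rule of small mass then removes this density.

### 4.1. Frolov rules on tori

Let $\mathcal O\subset\mathbb R^d$ be the ring of integers of a totally real field of degree $d$ in its Minkowski embedding, and let $\mathcal O^*$ be the dual lattice. Choose $\Lambda$ so large that $[0,1]^d$ injects into $\mathbb T=\mathbb R^d/\Lambda\mathcal O^*$. We give $\mathbb T$ its Haar probability measure. Its characters $e_k$ are indexed by $k\in\mathcal O$. With $\Pi(k)=\prod_j(1+|k_j|)$, the squared norm of $H^r_{\rm mix}(\mathbb T)$ is $\sum_k\Pi(k)^{2r}|\hat f(k)|^2$.

An ideal $\mathfrak a$ of norm $n$ has an annihilator $\mathfrak a^\perp\subset\mathbb T$ with $n$ points. Every nonzero $k\in\mathfrak a$ satisfies $\prod_j|k_j|\ge n$, so an axis-parallel box of volume less than $n$ contains at most one point of $\mathfrak a$. Consequently,

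$$\#\{k\in\mathfrak a\setminus\{0\}:|k_j|\le2^{l_j}\ \forall j\}\lesssim2^{|\mathbf l|_1}/n, \tag{4.1}$$

and the set is empty if $2^{|\mathbf l|_1}<n$. Summation over dyadic boxes gives Frolov's bound [5]: the equal-weight rule on any coset of $\mathfrak a^\perp$ has error $O(n^{-r}(\log2n)^{(d-1)/2})$. All lattice sums below are estimated in the same way.

Let $\mathbb T_i$ and $\mathcal O_i$ be these objects in dimension $d_i$. Put $\mathcal H_i=H^{r_i}_{\rm mix}(\mathbb T_i)$ and $\mathcal H=\mathcal H_1\otimes\mathcal H_2$. The outer nodes form the group $Z=(q\mathcal O_1)^\perp$ of order $M=q^{d_1}$. We choose $m$ and $M$ as follows.

- **Case I**, $r_1<2r_2$: $\ m=\lceil\varepsilon^{-1/(2r_2+1)}\rceil$ and $M\asymp n_1(\varepsilon)$.
- **Case II**, $r_1\ge2r_2$: $\ m=\lceil\varepsilon^{-1/(2r_2+1/2)}\rceil$ and $M\asymp n_2(\varepsilon)/m$.

Put $N=Mm$ and $B=m^{-r_2}M^{-\min\{r_1,r_2\}}$. Since

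$$\frac1{2r_2-1}+\frac1{2r_2+1}>\frac1{r_2}>\frac1{2r_2}+\frac1{2r_2+1/2},$$

the number $N$ has the order (1.2). In both cases,

$$M\gtrsim n_1(\varepsilon),\qquad M\ge m\varepsilon^{-c},\qquad B\lesssim\varepsilon,\qquad m^{-2r_2-1}\le\varepsilon$$

for some $c>0$. Moreover, $B\le\varepsilon^{1+c}$ in Case I, and $m^{-2r_2-1}\le\varepsilon^{1+c}$ in Case II.

### 4.2. Reduction to two error norms

Let $\lambda$ be the Haar probability measure on $X=Z\times\mathbb T_2$. For a signed measure $D$ on $X$, put $D_z=M\,D(\{z\}\times\cdot)$ and define

$$\|D\|_{\rm lin}=\sup_{\|f\|_{\mathcal H}\le1}|D(f)|,\qquad \|D\|_{\rm fib}^2=\sup_{\|\psi\|_{\mathcal H_2}\le1}\frac1M\sum_{z\in Z}|D_z(\psi)|^2 .$$

We combine these norms as $\|D\|_\varepsilon=\varepsilon^{-1}\|D\|_{\rm lin}+\varepsilon^{-1/2}\|D\|_{\rm fib}$.

**Lemma 4.1.** (Reduction)
*A measure $\mu\ge0$ on $X$ with $n$ atoms and $\|\mu-\lambda\|_\varepsilon\lesssim1$ yields a positive rule with at most $n$ nodes and error $O(\varepsilon)$. Its nodes and weights do not depend on $F$.*

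*Proof.* Let $\zeta$ be the increasing bijection of $[0,1]$ with $\zeta'(x)=c\,e^{-1/(x(1-x))}$, applied coordinatewise. Put $J_i(x)=\operatorname{vol}(\mathbb T_i)\prod_j\zeta'(x_j)$, and let $T_if=J_i\cdot(f\circ\zeta)$, extended by zero.

The map $T_i$ preserves integrals and is bounded from $H_i$ to $\mathcal H_i$. Indeed, in one dimension the term containing $f^{(r_i)}$ is handled by substitution, and all lower derivatives of $f$ are bounded. Tensorization gives the general case.

Thus $\tilde\mu(f)=\mu((T_1\otimes T_2)f)$ is a nonnegative discrete measure with integration error $O(\varepsilon)$ on $H$. Its outer weights and conditional inner rules are

$$w_z=\frac{J_1(z)\mu_z(J_2)}M,\qquad V_z\psi=\frac{\mu_z(T_2\psi)}{\mu_z(J_2)} ,$$

where we discard outer nodes of weight zero. Let $D=\mu-\lambda$ and $\psi_0=\psi-\int\psi$. Treating $\mu_z(J_2)\ge1/2$ and $\mu_z(J_2)<1/2$ separately, we get

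$$w_z(V_z\psi_0)^2\lesssim\frac1M\Big(D_z(T_2\psi_0)^2+\|\psi_0\|_\infty^2D_z(J_2)^2\Big).$$

The sum over $z$ is $O(\varepsilon\|\psi\|_{H_2}^2)$.

Expand $\varphi\in\mathcal B$ in a cosine series in the outer variables. By Cauchy–Schwarz and $r_1\ge1$, its coefficients are absolutely summable in $H_2$. With $g=\int\varphi(\cdot,u)\,du$, Minkowski's inequality therefore gives

$$\sum_zw_z\big(V_z\varphi(\zeta z,\cdot)-g(\zeta z)\big)^2\lesssim\varepsilon .$$

Both terms in the bracket lie in $[1/2,3/2]$. Taylor's formula now yields

$$\sum_zw_zF\big(\zeta z,V_z\varphi(\zeta z,\cdot)\big)=\tilde\mu\big(F(\cdot,g)+F_t(\cdot,g)(\varphi-g)\big)+O(\varepsilon).$$

The function on the right has integral $\mathcal I(\varphi)$ and is bounded in $H$ by Lemma 2.2. Finally, we divide by $\sum_zw_z=1+O(\varepsilon)$. ∎

### 4.3. Splitting off the low frequencies

Let $\sigma\ge2$, $1\le\tau\le m\sigma^{-4}$ and $\alpha\in\{1,2\}$. Divide $\mathcal O_2$ into the layers

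$$\mathcal L_j=\{k:\sigma^{j-1}\le\Pi(k)<\sigma^j\},\qquad j\ge1.$$

We call $\mathcal L_j$ *full* if $\sigma^{j-1}\le\tau$, and then let $\mathcal A_j$ be the whole dual group $\mathcal O_1/q\mathcal O_1$ of $Z$. Otherwise, $\mathcal A_j$ consists of the residues of those $\xi$ with $\Pi(\xi)^\alpha\sigma^j\le N\sigma^{-3}$.

At most $\log N/\log\sigma$ of the sets $\mathcal A_j$ are nonempty. The set $\mathcal A=\bigcup_j\mathcal A_j\times\mathcal L_j$ satisfies $|\mathcal A|\lessapprox N\sigma^{-3}$, uniformly in $\sigma$. Outside $\mathcal A$ we have

$$\Pi(k)>\tau,\qquad \Pi(\xi)^\alpha\Pi(k)>N\sigma^{-4}. \tag{4.2}$$

Let $K$ be the sum of the characters in $\mathcal A$. It is real because $\mathcal A$ is symmetric. Define

$$p_D(x)=D(K(x-\cdot)),\qquad D'=D-p_D\lambda .$$

We need four estimates.

**(a)** By Parseval's identity,

$$\|D'\|_{\rm lin}^2=\sum_{(\xi\bmod q,\,k)\notin\mathcal A}\Pi(\xi)^{-2r_1}\Pi(k)^{-2r_2}|D(e_\xi\otimes e_k)|^2 .$$

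Suppose that $\alpha=1$, $\tau=m\sigma^{-4}$, and $D$ is random with $\mathbb E|D(e_\xi\otimes e_k)|^2\lesssim\Pi(k)^\vartheta/N$ for some $0\le\vartheta\le1/2$. With $r=\min\{r_1,r_2\}$, the expected summand is $O(N^{-1}\tau^{-2(r_2-r)}(\Pi(\xi)\Pi(k))^{\vartheta-2r})$. By (4.2),

$$\mathbb E\|D'\|_{\rm lin}^2\lessapprox\sigma^{8r_2}N^\vartheta B^2. \tag{4.3}$$

**(b)** Let $\|D\|_{{\rm fib},\tau}$ denote the fibre norm restricted to $\psi$ with spectrum in $\{\Pi>\tau\}$. If $\psi$ has spectrum in one layer, then $z\mapsto D'_z(\psi)$ is an orthogonal projection of $z\mapsto D_z(\psi)$. This projection is zero on full layers and the identity on all layers with $\mathcal A_j=\emptyset$. Hence

$$\|D'\|_{\rm fib}\le(1+\log N/\log\sigma)\,\|D\|_{{\rm fib},\tau}. \tag{4.4}$$

**(c)** Suppose that $D$ has bounded total variation. Suppose also that each $p_D(x)$ is a sum of independent centred variables whose moduli and total variance are at most $\sigma^{-2}\ell^{-2}$. Bernstein's inequality gives $\mathbb P(|p_D(x)|>1/\sigma)\le2e^{-\ell^2/3}$.

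The Lipschitz constant of $p_D$ in $u$ is at most $\varepsilon^{-C}$. A union bound over a net therefore shows that $\|p_D\|_\infty\le2/\sigma$, except with a probability smaller than every power of $\varepsilon$.

**(d)** We use Rudelson's inequality [18] in the following form. For independent bounded random vectors $Y_1,\dots,Y_M$ in a Hilbert space,

$$\mathbb E\Big\|\frac1M\sum_iY_i\otimes Y_i\Big\|\lesssim\Big\|\frac1M\sum_i\mathbb E\,Y_i\otimes Y_i\Big\|+\frac{\log2M}M\,\mathbb E\max_i\|Y_i\|^2 . \tag{4.5}$$

This follows by symmetrizing and applying Rudelson's lemma in the span of the $Y_i$.

Let $D=\sum_js_j\omega_j\delta_{(z_j,u_j)}$ with $0\le\omega_j\lesssim1/N$. Assume that the $z_j$ are fixed and take each value at most $m'$ times. The $u_j$ may be fixed or independent of each other and of the signs.

Point evaluation on the frequencies $\Pi>\tau$ has squared norm $\lessapprox\tau^{1-2r_2}$. Apply (4.5) to the representers of the $D_z$, and bound the maximum by the Kahane–Khintchine inequality with exponent $\log 2M$. This gives

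$$\mathbb E\|D\|_{{\rm fib},\tau}^2\lessapprox\frac1m\sup_\psi\mathbb E\sum_j\omega_j\psi(u_j)^2+\frac{m'\tau^{1-2r_2}}{Mm^2}, \tag{4.6}$$

where $\psi$ ranges over the unit ball of $\mathcal H_2$ with spectrum in $\{\Pi>\tau\}$.

### 4.4. The correction rule

Positive rules on random nodes have been constructed for ordinary integrals in [10, 15, 16]. We need a version that also controls the fibre norm.

**Lemma 4.2.** (Positive discretization of a density)
*If $\|p\|_\infty\le1/2$, there is a measure $\mu_1\ge0$ with at most $N$ atoms and $\|\mu_1-(1+p)\lambda\|_\varepsilon\lessapprox1$.*

*Proof.* Draw $m$ independent uniform points above every $z\in Z$, and call all these points $x_1,\dots,x_N$. We can write $\|D\|_\varepsilon=\sup_{f\in\mathcal K}D(f)$, where $\mathcal K$ is a convex set of continuous functions bounded by $\varepsilon^{-C}$. By the minimax theorem,

$$W:=\min_{t\in[0,2]^N}\Big\|(1+p)\lambda-\frac1N\sum_jt_j\delta_{x_j}\Big\|_\varepsilon=\sup_{f\in\mathcal K}\Big[\lambda((1+p)f)-\frac2N\sum_jf_+(x_j)\Big].$$

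We have $\lambda((1+p)f)\le2\lambda(f_+)-\frac12\lambda(|f|)$. Symmetrization thus gives

$$\mathbb EW\le\mathbb E\sup_{f\in\mathcal K}\Big[\frac4N\sum_js_jf_+(x_j)-\frac12\lambda(|f|)\Big].$$

The contraction principle [14, Lemma 5] states that, for a 1-Lipschitz function $\phi$ and an arbitrary offset $A$,

$$\mathbb E_s\sup_f\Big[\sum_js_j\phi(f(x_j))+A(f)\Big]\le\mathbb E_s\sup_f\Big[\sum_js_jf(x_j)+A(f)\Big].$$

With $D=\frac1N\sum_js_j\delta_{x_j}$, we obtain

$$\mathbb EW\le\mathbb E\sup_{f\in\mathcal K}\Big[4D'(f)+4\lambda(p_Df)-\tfrac12\lambda(|f|)\Big]. \tag{4.7}$$

Here we split with $\alpha=1$, $\sigma=\ell^{C_0}$ and $\tau=m\sigma^{-4}$. The moduli and the total variance of the summands of $p_D(x)$ are at most $|\mathcal A|/N$. For large $C_0$, estimate (c) gives $\|p_D\|_\infty\le1/8$ outside an event whose contribution to (4.7) is $O(1)$.

Hence $\mathbb EW\le4\,\mathbb E\|D'\|_\varepsilon+O(1)$. By (4.3) with $\vartheta=0$, (4.4) and (4.6),

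$$\mathbb E\|D'\|_{\rm lin}^2\lessapprox B^2\lesssim\varepsilon^2,\qquad\mathbb E\|D'\|_{\rm fib}^2\lessapprox\tau^{-2r_2}/m\lessapprox\varepsilon .$$

Some realization of the nodes therefore has $W\lessapprox1$. ∎

### 4.5. The main rule

**Lemma 4.3.** (Main rule)
*There are a fixed $\delta>0$, a measure $\mu_0\ge0$ with $O(N)$ atoms and a function $p_0$ such that*
$$\|p_0\|_\infty\le2\varepsilon^\delta,\qquad\|\mu_0-(1+p_0)\lambda\|_\varepsilon\lesssim1.$$

*Proof.* Let $\sigma=\varepsilon^{-\delta}$ with small $\delta$. The factor in (4.4) is then bounded.

*Case I.* We use an arithmetic variant of the randomized Frolov rule of Krieg and Novak [12] and Ullrich [19]. The number of ideals of $\mathcal O_2$ with norm at most $x$ is asymptotic to $cx$ [13, Chapter 6]. Choose $\mathfrak a$ uniformly among the $\asymp m$ ideals with norm in $[m,2m]$. Let $R$ be the equal-weight rule on a uniform random shift of $\mathfrak a^\perp$.

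For $k\ne0$ put $\pi_k=\mathbb P(k\in\mathfrak a)$. Then $\pi_k=0$ if $\Pi(k)<m$, and

$$\pi_k\lesssim\Pi(k)/m^2,\qquad\pi_k\le C_\vartheta\,\Pi(k)^\vartheta/m\quad(\vartheta>0).$$

For the first bound, $k\in\mathfrak a$ means $(k)=\mathfrak a\mathfrak b$ with an ideal $\mathfrak b$ of norm at most $\Pi(k)/m$. The second is the divisor bound: the number of ideal divisors of $(k)$ is at most the $d_2$-th power of the number of divisors of its norm. The first bound implies

$$\mathbb E\Big|R\psi-\int\psi\Big|^2=\sum_{k\ne0}\pi_k|\hat\psi(k)|^2\lesssim m^{-2r_2-1}\|\psi\|_{\mathcal H_2}^2 . \tag{4.8}$$

Take independent copies $R_z$ with ideals $\mathfrak a_z$, and put

$$\mu_0=\frac1M\sum_z\delta_z\otimes R_z,\qquad D=\mu_0-\lambda.$$

Split $D$ with $\alpha=1$ and $\tau=m\sigma^{-4}$. Fix $\vartheta>0$ with $N^\vartheta\le\sigma^{1/2}$.

The summand of $p_D(x)$ belonging to $z$ has modulus at most

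$$\frac1M\sum_j|\mathcal A_j|\,\#(\mathcal L_j\cap\mathfrak a_z\setminus\{0\})\lessapprox\frac1N\sum_j|\mathcal A_j|\sigma^j\lessapprox\sigma^{-3}.$$

The total variance is at most $\frac{|\mathcal A|}M\max_{\Pi(k)\le N}\pi_k\lessapprox\sigma^{-5/2}$. Thus (c) applies.

Since $\mathbb E|D(e_\xi\otimes e_k)|^2=\pi_k/M$ for $k\ne0$, estimate (4.3) gives $\mathbb E\|D'\|_{\rm lin}^2\lessapprox\sigma^{8r_2+1}B^2$. This is $O(\varepsilon^2)$ for small $\delta$, because $B\le\varepsilon^{1+c}$. By (4.5), (4.8) and Frolov's bound,

$$\mathbb E\|D\|_{\rm fib}^2\lesssim m^{-2r_2-1}+\ell^Cm^{-2r_2}/M\lesssim\varepsilon .$$

Markov's inequality now provides the required realization, with $p_0=p_D$.

*Case II.* We take a Frolov rule in all $d_1+d_2$ variables and move its outer coordinates randomly to nearby points of $Z$.

Let $\chi\ge0$ be a smooth compactly supported function whose translates by the periods of $\mathbb T_1\times\mathbb T_2$ sum to one. Apply a rule from Section 4.1 with $\asymp N$ points, on a torus containing the support of $\chi$, to $\chi f$. After scaling by the ratio of the torus volumes, this defines a measure

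$$\omega=\sum_j\omega_j\delta_{(y_j,u_j)}$$

on $\mathbb T_1\times\mathbb T_2$ with $O(N)$ atoms and $0\le\omega_j\lesssim1/N$. By (4.1) and $r_1>r_2$, its squared error on $\mathcal H$ is at most a constant times

$$\frac1N\sum_{2^{|\mathbf l|_1+|\mathbf l'|_1}\gtrsim N}2^{(1-2r_1)|\mathbf l|_1+(1-2r_2)|\mathbf l'|_1}\lesssim N^{-2r_2}(\log N)^{d_2-1}\asymp\varepsilon^2 .$$

Its error on $H^s_{\rm mix}$ is $\lessapprox N^{-s}$ for every fixed $s$. This implies

$$\omega(|\psi|^2)\lessapprox\|\psi\|_2^2\quad\text{if }\psi=\psi(u)\text{ has spectrum in }\{\Pi\le N/\sigma\}. \tag{4.9}$$

Indeed, $\psi$ is a sum of $\lessapprox1$ orthogonal pieces $\psi'$ with spectra in dyadic boxes of volume $v\lesssim N/\sigma$. For each piece, $\||\psi'|^2\|_{H^s_{\rm mix}}\lesssim v^{s+1/2}\|\psi'\|_2^2$, and it suffices to take $s$ large.

Let $\kappa\ge0$ be the Fejér kernel of order $\rho=\lceil\sigma^{20r_2}\rceil$ on $\mathbb T_1$ with respect to a basis of $\mathcal O_1$. It satisfies $\|\kappa\|_\infty=\rho^{d_1}$ and $0\le1-\hat\kappa(\xi)\lesssim|\xi|/\rho$. For small $\delta$ we have $\rho<q/2$. We can therefore choose independent points $z_j\in Z$ with

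$$\mathbb P(z_j=z)=\kappa(z-y_j)/M.$$

Put $\mu_0=\sum_j\omega_j\delta_{(z_j,u_j)}$ and $\bar\mu=\mathbb E\mu_0$.

We first estimate the mean. Let $Pf(y)=\frac1M\sum_z\kappa(z-y)f(z)$. Its Fourier coefficients are $\hat\kappa(\xi)\big(\hat f(\xi)+O(\rho^C\varepsilon\|f\|_{\mathcal H_1})\big)$, so $P$ is uniformly bounded on $\mathcal H_1$. We have

$$\bar\mu(f)=\omega((P\otimes\mathrm{Id})f),\qquad\lambda(f)=\int(P\otimes\mathrm{Id})f,\qquad\bar\mu_z(\psi)=\omega(\kappa(z-\cdot)\otimes\psi).$$

Hence $\|\bar\mu-\lambda\|_{\rm lin}\lesssim\varepsilon$ and $\|\bar\mu-\lambda\|_{\rm fib}\lesssim\rho^C\varepsilon\le\sqrt\varepsilon$.

Now split the fluctuation $D=\mu_0-\bar\mu$ with $\alpha=2$ and $\tau=m\sigma^{-4}\rho^{-d_1}$. The summands of $p_D(x)$ are $O(|\mathcal A|/N)$, and their total variance is $O(\bar\mu(K(x-\cdot)^2)/N)$.

We treat the boundedly many layers of $K$ separately. By (4.9), a full layer contributes $\lessapprox M\rho^{d_1}\sigma^j$ to $\bar\mu(K(x-\cdot)^2)$, and any other layer contributes $\lessapprox|\mathcal A_j|^2\sigma^j$. Both quantities are $\lessapprox N\sigma^{-3}$, so (c) applies.

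For $\xi$ in the spectrum of $\kappa$, the variance of $e_\xi(z_j)$ is $1-\hat\kappa(\xi)^2$. It is thus $O((\Pi(\xi)/\rho)^{1/2})$ for every $\xi$. Summing first over $k$ in (a) and using (4.2), we get

$$\mathbb E\|D'\|_{\rm lin}^2\lessapprox\rho^{-1/2}\sigma^{8r_2}N^{-2r_2}\sum_\xi\Pi(\xi)^{4r_2-2r_1-3/2}.$$

The series converges because $r_1\ge2r_2$. The factor $\rho^{-1/2}\sigma^{8r_2}\le\sigma^{-2r_2}$ absorbs the logarithms, so the bound is $O(\varepsilon^2)$.

For the fibre norm, symmetrize and apply (4.6) conditionally on the $z_j$. Chernoff's bound gives $\mathbb Em'\lessapprox m\rho^{d_1}$. For the functions $\psi$ in (4.6), Lemma 2.2 gives $\omega(\psi^2)\lesssim\tau^{-2r_2}+\varepsilon$. Hence

$$\mathbb E\|D'\|_{\rm fib}^2\lessapprox\rho^Cm^{-2r_2-1}+\varepsilon/m .$$

This is $O(\varepsilon)$ for small $\delta$, because $m^{-2r_2-1}\le\varepsilon^{1+c}$. We conclude as in Case I. ∎

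**Theorem 4.4.** (Optimal cost of positive and concave quadrature)
*Let $r_1,r_2,d_1,d_2\in\mathbb N$ and $F_{tt}<0$. Then*

$$N^{\rm cc}(\varepsilon)\asymp N^+(\varepsilon)\asymp\begin{cases}\varepsilon^{-\frac1{r_1}-\frac1{2r_2+1}}\,|\log\varepsilon|^{\frac{d_1-1}{2r_1}}&\text{for }r_1<2r_2,\\[1mm]\varepsilon^{-\frac1{r_2}}\,|\log\varepsilon|^{\frac{d_2-1}{2r_2}}&\text{for }r_1\ge2r_2.\end{cases}$$

*The upper bound for $N^+$ holds for every smooth link.*

*Proof.* Take $\mu_0$ and $p_0$ from Lemma 4.3, and let $\eta=4\varepsilon^\delta$. Apply Lemma 4.2 to $p=-(1-\eta)p_0/\eta$. The measure $\mu=(1-\eta)\mu_0+\eta\mu_1$ is nonnegative and has $O(N)$ atoms. The two densities cancel, so

$$\|\mu-\lambda\|_\varepsilon\lesssim1+\eta\ell^C\lesssim1.$$

Lemma 4.1, with $\varepsilon$ replaced by a small multiple of it, gives the upper bound. Theorem 3.3 gives the lower bound. ∎

Table 1 compares the main rates. For $r_1=r_2=r$, positive rules reach the order $r(2r+1)/(3r+1)$, against $r/2$ for the FTP and $r$ for the STP.

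| $(r_1,r_2)$ | FTP | optimal positive or concave rule | STP |
|---|---|---|---|
| $(1,1)$ | $1/2$ | $3/4$ | $1$ |
| $(1,2)$ | $2/3$ | $5/6$ | $1$ |
| $(2,2)$ | $1$ | $10/7$ | $2$ |
| $(2,1)$ | $2/3$ | $1$ | $1$ |

*Table 1. Exponent $s$ of the main rate $N^{-s}$ for smooth links with $F_{tt}<0$.*

## 5. Discrete Choice Models and Estimation

Consider a Mixed Logit model whose mixing density is a convex combination $\sum_k\theta_kh_k$ of fixed densities. Its integrand $\varphi_\theta$ is affine in $\theta$, so its log-likelihood is concave. Any two elements of $\mathcal B$ also span an affine family. A rule therefore preserves concavity for all affine families in $\mathcal B$ exactly if it is concave in the sense of Definition 2.1. Since our error bounds are uniform, the maximizer of such a rule is within $2\varepsilon$ of the optimal objective value.

One may hope to escape Theorem 3.3 by sharing evaluations between outer nodes. With negative weights this is possible, for example by applying $\mathcal I$ to a sparse grid interpolant of $\varphi$. With positive weights, as in kernel smoothing, it is not.

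**Theorem 5.1.** (Shared evaluations)
*Let $F=\log$ and $d_1r_1\ge2$. Let $Q(\varphi)=\sum_iw_i\log V_i\varphi$, where $w$ is a probability vector and the $V_i$ are probability measures on a common set of $N$ points in $\Omega_1\times\Omega_2$. If $Q$ has error at most $\varepsilon$, then $N\gtrsim\varepsilon^{-1/r_1-1/(2r_2+1)}$.*

*Proof.* Draw $i$ from $w$, and then draw $(z,u)$ and $(z',u')$ independently from $V_i$. For $\varphi_\pm=e^{\pm cz_k}$ with small fixed $c$, the exact integrals add up to zero. Since $V_i\varphi_+\cdot V_i\varphi_-=\mathbb E[\cosh(c(z_k-z_k'))\mid i]$, we obtain $\mathbb E|z-z'|^2\lesssim\varepsilon$.

Divide $\Omega_1$ into $n=q^{d_1}$ cubes with $n^{-r_1}\asymp\varepsilon/c_1$, where $c_1$ is small. Then $q^2\varepsilon\lesssim c_1$. With $m=\lceil2N/n\rceil$, at least half of the cubes lie below at most $m$ nodes. Let $U$ be the union of their concentric cubes of half the side length.

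A sum $h$ of bumps of height $\asymp n^{-r_1}$ on $U$ satisfies

$$\mathcal I(1+h)\gtrsim n^{-r_1},\qquad Q(1+h)\lesssim n^{-r_1}\mathbb P(z\in U).$$

Hence $\mathbb P(z\in U)\ge c_2$, with $c_2>0$ independent of small $c_1$. Moreover, $\mathbb P(|z-z'|\ge1/(4q))\lesssim c_1$. By Markov's inequality, there are indices $i$ of total weight at least $c_2/2$ for which $V_i$ gives mass $1-O(c_1)$ to at most $m$ nodes.

For such an index, $m$ of the bumps in (3.1) vanish at these nodes. For small $c_1$, their $V_i$-integrals add up to at most $m\beta/2$. Therefore

$$\mathbb E_s(V_i\psi)^2=\sum_j(V_ib_j-\beta)^2\ge m\beta^2/4.$$

Since $\mathcal I(1+\psi)=0$, it follows that

$$\varepsilon\ge-\mathbb E_sQ(1+\psi)=-\tfrac12\sum_iw_i\,\mathbb E_s\log\big(1-(V_i\psi)^2\big)\gtrsim m^{-2r_2-1}.$$

Thus $m\gtrsim\varepsilon^{-1/(2r_2+1)}$ and $N\gtrsim nm$. ∎

When the outer nodes are observations, it is natural to assume no outer smoothness. Let $\mathcal B_0$ consist of the continuous $\varphi$ with $|\varphi-1|\le1/2$ and $\sup_z\|\varphi(z,\cdot)-1\|_{H_2}\le1$. A *randomized* rule is a nested rule with at most $N$ nodes, drawn independently of $\varphi$. Its error is $\sup_{\varphi\in\mathcal B_0}\mathbb E|Q(\varphi)-\mathcal I(\varphi)|$. Sparse and multilevel rules reach the main rate $N^{-1/2}$ here [6, 7], but concave rules cannot.

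**Theorem 5.2.** (Random nodes)
*Let $F_{tt}<0$. Among randomized rules that are almost surely concave on $\mathcal B_0$, the optimal cost has the order $\varepsilon^{-2-1/(2r_2+1)}$. Positive rules attain it.*

*Proof.* For the upper bound, take $\lceil\varepsilon^{-2}\rceil$ independent uniform outer nodes. At each of them use an independent inner rule $V\psi=R(T_2\psi)/R(J_2)$ with $m\asymp\varepsilon^{-1/(2r_2+1)}$. Frolov's bound gives $R(J_2)\ge1/2$. If $\int\psi_0=0$, then

$$V\psi_0=R(T_2\psi_0)+R(T_2\psi_0)\,\frac{1-R(J_2)}{R(J_2)} .$$

By (4.8), its mean and second moment are $O(\varepsilon)$ for $\psi_0$ bounded in $H_2$. Taylor's formula bounds the bias by $O(\varepsilon)$, and the sampling error is also $O(\varepsilon)$.

For the lower bound, decrease $a$ so that the ball of Section 3 lies in $\mathcal B_0$. Taking expectations in the proof of Lemma 3.1 gives $\mathbb E\sum_{m_i\le m}\gamma_i\lesssim c_0$ for $m=\lfloor(c_0/\varepsilon)^{1/(2r_2+1)}\rfloor$.

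Let $n=\lceil N/m\rceil$. Take $2n$ continuous bumps $h_j$ on $\Omega_1$ with disjoint supports, height $a$ and integrals $\asymp1/n$. Put $y_j=\Delta_{h_j}(\mathcal I-Q)$. At least $n$ of the bumps miss all outer nodes with $m_i>m$. For small $c_0$, estimate (3.3) therefore gives $\mathbb E\sum_j|y_j|\gtrsim1$.

Both $\Delta_h\mathcal I$ and $\Delta_hQ$ are additive over disjoint supports. Hence $\mathbb E|\sum_{j\in A}y_j|\le4a\varepsilon$ for every fixed set $A$. Khintchine's inequality yields

$$\varepsilon\gtrsim\mathbb E\Big|\sum_js_jy_j\Big|\gtrsim n^{-1/2}\,\mathbb E\sum_j|y_j|\gtrsim n^{-1/2},$$

and so $N\gtrsim m\varepsilon^{-2}$. ∎

## 6. Concluding remarks

We determined the cost of positive and of concave nested quadrature, including the logarithmic factors, in all dimensions and for all integer orders of smoothness. Positive rules always improve on the full tensor product. They attain the sparse tensor product rate exactly when $r_1\ge2r_2$. For equal smoothness, every nested rule with the doubled order must give up concavity.

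The optimal rules come from a probabilistic construction followed by a convex minimization. Their constants are not optimized, and we have not tested them numerically. Explicit versions, adaptively chosen nodes and links of finite smoothness remain to be studied.

## References

[1] N. S. Bakhvalov, On the approximate calculation of multiple integrals, J. Complexity 31 (2015), 502–516. Russian original 1959.

[2] A. Bartuska, A. G. Carlon, L. Espath, S. Krumscheid, R. Tempone, Double-loop randomized quasi-Monte Carlo estimator for nested integration, arXiv:2302.14119.

[3] A. Bartuska, A. G. Carlon, L. Espath, S. Krumscheid, R. Tempone, Multilevel randomized quasi-Monte Carlo estimator for nested integration, arXiv:2412.07723.

[4] D. Dũng, T. Ullrich, Lower bounds for the integration error for multivariate functions with mixed smoothness and optimal Fibonacci cubature for functions on the square, Math. Nachr. 288 (2015), 743–762.

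[5] K. K. Frolov, Upper error bounds for quadrature formulas on function classes, Dokl. Akad. Nauk SSSR 231 (1976), 818–821.

[6] A. Gilch, M. Griebel, J. Oettershagen, Sparse tensor product approximation for a class of generalized method of moments estimators, arXiv:2012.11501.

[7] M. Giles, Multilevel Monte Carlo methods, Acta Numerica 24 (2015), 259–328.

[8] M. Griebel, F. Heiss, J. Oettershagen, C. Weiser, Maximum approximated likelihood estimation, arXiv:1908.04110.

[9] V. Hajivassiliou, P. Ruud, Classical estimation methods for LDV models using simulation, Handbook of Econometrics 4 (1994), 2383–2441.

[10] S. Hayakawa, Monte Carlo cubature construction, arXiv:2001.00843.

[11] V. Kaarnioja, C. Schillings, Quasi-Monte Carlo for Bayesian design of experiment problems governed by parametric PDEs, arXiv:2405.03529.

[12] D. Krieg, E. Novak, A universal algorithm for multivariate integration, Found. Comput. Math. 17 (2017), 895–916.

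[13] D. A. Marcus, *Number Fields*, Springer, 1977.

[14] R. Meir, T. Zhang, Generalization error bounds for Bayesian mixture algorithms, J. Mach. Learn. Res. 4 (2003), 839–860.

[15] G. Migliorati, F. Nobile, Stable high-order randomized cubature formulae in arbitrary dimension, arXiv:1812.07761.

[16] S. Neumayer, M. Schäfer, T. Ullrich, Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature, arXiv:2610.32699.

[17] T. Rainforth, R. Cornish, H. Yang, A. Warrington, F. Wood, On nesting Monte Carlo estimators, arXiv:1709.06181.

[18] M. Rudelson, Random vectors in the isotropic position, J. Funct. Anal. 164 (1999), 60–72.

[19] M. Ullrich, A Monte Carlo method for integration of multivariate smooth functions, SIAM J. Numer. Anal. 55 (2017), 1188–1200.
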